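# A short proof of the optimal rate for estimating the memory parameter of a Gaussian time series

Claude

*Autonomous unpublished manuscript*

Consider a stationary Gaussian series with spectral density $C|\lambda|^{-\alpha}(1+\Delta(\lambda))$, where $|\alpha|<1$ and $|\Delta(\lambda)|\le K_0|\lambda|^\beta$ on $[-\pi,\pi]$. Giraitis, Robinson and Samarov showed that the minimax rate for estimating $\alpha$ is $n^{-\beta/(2\beta+1)}$, and that a trimmed log-periodogram regression, with bandwidth chosen according to $\beta$, attains it. We give short, self-contained proofs of both statements. The lower bound follows from Bessel's inequality and the Cauchy–Schwarz inequality, with an explicit constant. For the upper bound, one partial fraction identity replaces the usual case analysis of covariances of discrete Fourier transforms, and gives an estimate uniform over $|\alpha|<1$.

*AMS subject classifications.* Primary 62M15; secondary 62G20, 62G05.

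*Key words and phrases.* Long memory; minimax rate; Hellinger affinity; log-periodogram regression.

## 1. Introduction.

Let $X_1,\dots,X_n$ be observed from a real stationary Gaussian series with covariances $\int_{-\pi}^{\pi}e^{i(s-t)\lambda}f(\lambda)\,d\lambda$, where

$$f(\lambda)=C|\lambda|^{-\alpha}\bigl(1+O(|\lambda|^\beta)\bigr),\qquad \lambda\in[-\pi,\pi],\quad |\alpha|<1,\quad \beta>0. \tag{1.1}$$

The problem is to estimate the memory parameter $\alpha$. We take the mean to be zero. This loses nothing, since a lower bound persists when the mean is unknown, and the estimator used below is unchanged when a constant is added to the data. Throughout, $r=\beta/(2\beta+1)$.

Geweke and Porter-Hudak (1983) proposed estimating $\alpha$ by a regression of the log-periodogram, and Robinson (1995) proved asymptotic normality for a trimmed version. Giraitis, Robinson and Samarov (1997), cited below as GRS, showed that $n^{-r}$ is the optimal rate under (1.1). Their Theorem 1 is a lower bound for all estimators, and their Theorem 2 is a matching upper bound for Robinson's estimator. We follow the statements and numbering of their 1995 preprint, and prove both theorems with no added assumptions.

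The lower bound in GRS builds on Samarov (1977) and Hall and Welsh (1984). It uses asymptotic expansions of a perturbed density, matrix inequalities for the mean and variance of a log likelihood ratio, and a truncated change of measure. The shortest later argument known to us is that of Soulier (2009), for absolute error loss. He uses a more convenient perturbation, but quotes the likelihood ratio lemma of GRS.

In Section 2 we combine Soulier's perturbation with the affinity form of the two-point method of Le Cam (1973). The perturbed density dominates the white noise density, so the affinity is bounded directly by a sum of squared eigenvalues. No expansions, likelihood ratio moments or estimates of inverse matrices are needed. The tools here are standard, and the gain comes from how they are combined.

Most of the work in the upper bound lies in estimating covariances of discrete Fourier transforms. GRS take these estimates from Robinson's work, and Moulines and Soulier (1999) give refinements. The proofs known to us cut the frequency range into several intervals, and treat variances, covariances and conjugate covariances separately; see, for example, Lemma 2 of Soulier (2009).

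We instead compare $f$ with the power law at the *geometric mean* of the two frequencies. One identity,

$$\frac{x^2-jk}{x(x-j)(x-k)}=\frac1{x-j}+\frac1{x-k}-\frac1x, \tag{1.2}$$

then handles all these cases and all $\alpha\in(-1,1)$ together. We have not seen this argument elsewhere. Section 3 deduces the upper bound from two lemmas, which are proved in Section 4. References are given for attribution only, and no proof depends on them.

## 2. The lower bound.

Fix $\beta,C_0,K_0>0$. Let $F=F(\beta,C_0,K_0)$ consist of the spectral densities of the form

$$f(\lambda)=C|\lambda|^{-\alpha}(1+\Delta(\lambda)),\qquad 0<C\le C_0,\quad |\alpha|<1,\quad |\Delta(\lambda)|\le K_0|\lambda|^\beta, \tag{2.1}$$

on $[-\pi,\pi]$. Write $\alpha(f)$ for the exponent of $f$, and $P_f$, $E_f$ for the corresponding Gaussian law and expectation.

**THEOREM 1.** *Let $c>0$ and $M=(2c)^{1/r}(\beta K_0)^{-1/\beta}$. For all sufficiently large $n$, every estimator $\hat\alpha_n$ satisfies*

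$$\sup_{f\in F}P_f\{n^r|\hat\alpha_n-\alpha(f)|\ge c\}\ \ge\ \tfrac14e^{-M/8}. \tag{2.2}$$

*Proof.* Put $h=2cn^{-r}$ and $\delta=(h/(\beta K_0))^{1/\beta}$, so that $n\delta h^2=M$. Take $n$ large enough that $\delta\le1$ and $h\le\min(\beta,1/8)$. Define

$$f_0=C_0,\qquad f_1=C_0q,\qquad q(\lambda)=\max(1,\delta/|\lambda|)^h.$$

Then $f_0\in F$ and $\alpha(f_0)=0$. The density $f_1$ has the form (2.1) with $C=C_0\delta^h$, $\alpha=h$ and $\Delta(\lambda)=y^{h/\beta}-1$, where $y=\max(1,|\lambda|/\delta)^\beta$. By concavity,

$$0\le\Delta(\lambda)\le (h/\beta)(y-1)\le K_0|\lambda|^\beta,$$

so $f_1\in F$ as well.

Divide the observations by $(2\pi C_0)^{1/2}$. Their covariance matrix becomes the identity $I_n$ under $f_0$ and $I_n+B$ under $f_1$, where

$$B_{st}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(s-t)\lambda}(q(\lambda)-1)\,d\lambda.$$

Since $q\ge1$, the eigenvalues $b_1,\dots,b_n$ of $B$ are nonnegative. Bessel's inequality, applied to each row of $B$, gives

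$$\sum_i b_i^2=\sum_{s,t}B_{st}^2\le\frac{n\delta}{\pi}\int_0^1(x^{-h}-1)^2dx=\frac{2n\delta h^2}{\pi(1-h)(1-2h)}\le M. \tag{2.3}$$

Let $p_0,p_1$ be the probability densities of the two laws. In an orthonormal eigenbasis of $B$, both are products of one-dimensional normal densities. Integrating one coordinate at a time,

$$\int\sqrt{p_0p_1}=\prod_i\Bigl(1+\frac{b_i^2}{4(1+b_i)}\Bigr)^{-1/4}\ge e^{-M/16}. \tag{2.4}$$

Let $A=\{\hat\alpha_n\ge h/2\}$. The Cauchy–Schwarz inequality on $A$ and on $A^c$ gives

$$\int\sqrt{p_0p_1}\le P_{f_0}(A)^{1/2}+P_{f_1}(A^c)^{1/2}.$$

Hence one of these two probabilities is at least $e^{-M/8}/4$. On $A$ under $f_0$, and on $A^c$ under $f_1$, the estimation error is at least $h/2=cn^{-r}$. □

*Remark 2.1.* Theorem 1 of GRS asserts a positive lower limit for some $c>0$. The bound (2.2) gives this for every $c>0$. The proof uses only the exponents $0$ and $h$, so it also applies when $\alpha$ is restricted to $[0,1)$.

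*Remark 2.2.* The function $q$ is the density $f_n^-$ of Soulier (2009). The first inequality in (2.3) is a classical bound for Toeplitz matrices, also used by GRS. Bounding Gaussian affinities by diagonalization is likewise familiar; see Lemma 2.1 of Golubev, Nussbaum and Zhou (2010).

## 3. Upper bound.

Let $\lambda_j=2\pi j/n$ and

$$w_j=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{it\lambda_j}.$$

For integers $1\le l<m\le n/2$, a primed sum runs over $l+1,\dots,m$. The estimator is

$$\hat\alpha_{lmn}=-\frac1S\sum\nolimits_j'\nu_j\log|w_j|^2,\qquad \nu_j=\log j-\frac1{m-l}\sum\nolimits_k'\log k,\qquad S=\sum\nolimits_j'\nu_j^2. \tag{3.1}$$

For $D_0>1$, let $J_n(r,D_0)$ be the set of such pairs $(l,m)$ with

$$\frac{\log^3n}{D_0}\le l\le\frac{D_0n^{2r}}{\log^3n},\qquad \frac{n^{2r}}{D_0}\le m\le D_0n^{2r}.$$

**THEOREM 2.** *For all $\beta,C_0,K_0>0$ and $D_0>1$,*

$$\limsup_{n\to\infty}\ \max_{(l,m)\in J_n(r,D_0)}\ \sup_{f\in F}\ n^{2r}E_f\bigl(\hat\alpha_{lmn}-\alpha(f)\bigr)^2<\infty.$$

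*Proof.* From now on, $K$ denotes a positive constant that depends at most on $\beta,K_0,D_0$ and may change from line to line. We identify $\mathbb C$ with $\mathbb R^2$ and write $\|\cdot\|$ for the Euclidean norm of a matrix.

Let $Z\sim N(0,I_2/2)$ and $g(x)=\log|x|^2+\eta$, with $\eta$ chosen so that $Eg(Z)=0$. For $f$ as in (2.1), put

$$v_j=w_j/(C\lambda_j^{-\alpha})^{1/2},\qquad u_j=g(v_j).$$

Since $\sum_j'\nu_j=0$ and $\sum_j'\nu_j\log j=S$,

$$\hat\alpha_{lmn}-\alpha=-\frac1S\sum\nolimits_j'\nu_ju_j. \tag{3.2}$$

We use two lemmas, proved in Section 4.

**LEMMA 1.** *For all $f\in F$ and all integers $1\le j,k<n/2$,*

$$\bigl|E_fv_j\bar v_k-1\{j=k\}\bigr|+|E_fv_jv_k|\le K\Bigl\{\frac{\log n}{\sqrt{jk}}+\Bigl(\frac{\sqrt{jk}}n\Bigr)^\beta\Bigr\}.$$

**LEMMA 2.** *Let $(\xi,\zeta)$ be a centered Gaussian vector in $\mathbb R^2\times\mathbb R^2$ whose covariance matrix satisfies $\|\Sigma-I_4/2\|<1/4$. Then*

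$$Eg(\xi)^2+Eg(\zeta)^2\le K,\qquad |Eg(\xi)g(\zeta)|\le K\|\Sigma-I_4/2\|^2.$$

For large $n$, every pair in $J_n(r,D_0)$ satisfies $2l\le m<n/2$. Put

$$\varepsilon_k=\frac{\log n}{k}+\Bigl(\frac mn\Bigr)^\beta,$$

which tends to zero uniformly over these pairs and over $k>l$.

The covariances of the real and imaginary parts of $v_a,v_b$ are, up to sign, the real and imaginary parts of $(E_fv_a\bar v_b\pm E_fv_av_b)/2$. So for $l<k<j\le m$, Lemma 1 puts the covariance matrix of $(v_j,v_k)$ within $K\varepsilon_k$ of $I_4/2$. For large $n$, Lemma 2 then gives

$$E_fu_j^2+E_fu_k^2\le K,\qquad |E_fu_ju_k|\le K\varepsilon_k^2.$$

We have $|\nu_k|\le\log n$, $\sum_j'|\nu_j|\le\sqrt{mS}$ and $\sum_{k>l}k^{-2}\le1/l$. Therefore

$$
\begin{aligned}
E_f\Bigl(\sum\nolimits_j'\nu_ju_j\Bigr)^2
&\le KS+K\sqrt{mS}\,\sum\nolimits_k'|\nu_k|\varepsilon_k^2\\
&\le KS\Bigl\{1+\sqrt{\frac mS}\,\frac{\log^3n}{l}+\frac{m^{2\beta+1}}{n^{2\beta}}\Bigr\}.
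\end{aligned}\tag{3.3}
$$

Finally, let $N=m-l\ge m/2$. Since $|\log j-\log k|\ge|j-k|/m$,

$$S=\frac1{2N}\sum\nolimits_j'\sum\nolimits_k'(\log j-\log k)^2\ge\frac{N(N^2-1)}{12m^2}\ge\frac mK.$$

The expression in braces in (3.3) is thus bounded on $J_n(r,D_0)$. By (3.2), the mean squared error is at most $K/S\le Kn^{-2r}$. □

*Remark 3.1.* Where Lemma 1 with $j=k$ has $\log n/j$, formula (3.5) of the GRS preprint has $\log j/j$. The larger term is necessary for uniformity over $|\alpha|<1$.

To see this, take $\Delta=0$ and let $\alpha\downarrow-1$. With $e_j$ as in Section 4,

$$E_f|v_j|^2-1\ \longrightarrow\ \int_{-\pi}^{\pi}(|\lambda|/\lambda_j-1)|e_j(\lambda)|^2d\lambda.$$

By (4.3), the range $|\lambda|<\lambda_j$ contributes at most $(\pi+\log j)/(2j)$ in absolute value. Elsewhere the integrand is nonnegative, and the range $\lambda>\lambda_j$ contributes at least

$$\frac1{\pi^2j}\int_0^{n/2-j}\frac{\sin^2\pi y}{y}\,dy.$$

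For $j$ of order $\log^3n$, the limit therefore has order $\log n/j$, which is not $O(\log j/j+(j/n)^\beta)$. The proof above shows that Theorem 2 of GRS nevertheless holds on the whole class.

*Remark 3.2.* Lemma 2 rests on $g$ being even and centered. GRS use the same cancellation in their expansion of a partitioned normal density. It is also the Hermite rank two property through which the inequalities of Arcones (1994) and Soulier (2001) apply to log-periodograms. Here it appears as the vanishing of a gradient.

## 4. Proof of lemmas.

*Proof of Lemma 1.* The functions

$$e_j(\lambda)=(2\pi n)^{-1/2}\sum_{t=1}^ne^{it(\lambda_j-\lambda)},\qquad |j|<n/2,$$

are orthonormal in $L^2[-\pi,\pi]$. Also $E_fw_j\bar w_k=\int fe_j\bar e_k$ and $w_k=\bar w_{-k}$.

Fix $1\le j,k<n/2$ and put

$$\omega=\sqrt{\lambda_j\lambda_k},\qquad \tau=|\lambda|/\omega,\qquad R(\lambda)=\frac{f(\lambda)}{C\omega^{-\alpha}}-1.$$

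By orthonormality,

$$E_fv_j\bar v_k-1\{j=k\}=\int Re_j\bar e_k,\qquad E_fv_jv_k=\int Re_j\bar e_{-k}. \tag{4.1}$$

Write $R=(\tau^{-\alpha}-1)(1+\Delta)+\Delta$, and note that $|\Delta|\le K_0\pi^\beta$. Both $\tau^{-\alpha}$ and $1$ lie between $\tau$ and $1/\tau$, so $|\tau^{-\alpha}-1|\le|\tau-1/\tau|$. Moreover $|\Delta|\le K_0(2\omega)^\beta$ if $\tau\le2$, while $|\tau-1/\tau|\ge1$ otherwise. Hence

$$|R(\lambda)|\le K\bigl(\omega^\beta+|\tau-1/\tau|\bigr). \tag{4.2}$$

Since $\int|e_je_{\pm k}|\le1$, the first term contributes at most $K\omega^\beta$ to each integral in (4.1).

For the second term, put $x=n|\lambda|/(2\pi)$. By the triangle inequality on the circle, the distance from $\lambda\mp\lambda_j$ to $2\pi\mathbb Z$ is at least $\bigl||\lambda|-\lambda_j\bigr|=2\pi|x-j|/n$. Summing the geometric series and using $|\sin(\theta/2)|\ge\operatorname{dist}(\theta,2\pi\mathbb Z)/\pi$, we get

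$$|e_{\pm j}(\lambda)|=\frac{|\sin\pi x|}{\sqrt{2\pi n}\,|\sin((\lambda\mp\lambda_j)/2)|}\le\sqrt{\frac n{8\pi}}\ \frac{|\sin\pi x|}{|x-j|}. \tag{4.3}$$

Now $|\tau-1/\tau|=|x^2-jk|/(x\sqrt{jk})$. Thus (4.3) and the identity (1.2), which also holds for $j=k$, give

$$
\begin{aligned}
\int_{-\pi}^{\pi}|\tau-1/\tau|\,|e_je_{\pm k}|\,d\lambda
&\le\frac1{2\sqrt{jk}}\int_0^{n/2}\Bigl|\frac1{x-j}+\frac1{x-k}-\frac1x\Bigr|\sin^2(\pi x)\,dx\\
&\le\frac3{\sqrt{jk}}\int_0^n\frac{\sin^2\pi y}{y}\,dy\ \le\ \frac{3(\pi+\log n)}{\sqrt{jk}}.
\end{aligned}
$$

The second step uses the invariance of $\sin^2\pi x$ under integer shifts. Since $\omega=2\pi\sqrt{jk}/n$, the lemma follows from (4.1) and (4.2). □

*Proof of Lemma 2.* Let $\phi_\Sigma(z)$, $z=(x,y)$, be the density of $(\xi,\zeta)$. On the ball $\|\Sigma-I_4/2\|<1/4$ of symmetric matrices, all eigenvalues lie between $1/4$ and $3/4$. For $p=0,1,2$, each derivative of order $p$ of $\phi_\Sigma$ in the entries of $\Sigma$ equals $\phi_\Sigma$ times a polynomial in $z$ of degree at most $2p$, with bounded coefficients. These derivatives are therefore bounded by $Ke^{-|z|^2/2}$.

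The function $(g(x)^2+g(y)^2)e^{-|z|^2/2}$ is integrable. This proves the first assertion. By dominated convergence, it also shows that

$$G(\Sigma)=\int g(x)g(y)\phi_\Sigma(z)\,dz$$

has bounded continuous second derivatives on the ball.

At $\Sigma=I_4/2$ the density factorizes. There $G$ and each of its first derivatives are linear combinations of products

$$E[g(Z)Q_1(Z)]\;E[g(Z)Q_2(Z)],$$

where $Q_1,Q_2$ are monomials whose degrees sum to at most two. One of them has degree zero or one, and its factor vanishes because $g$ is centered and even. So $G$ and its gradient vanish at $I_4/2$, and Taylor's theorem gives the second assertion. □
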